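# Temporal Equilibrium Dynamics: Short Improvement Paths and the Verification of Multi-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational verification asks which temporal properties a multi-agent system has once its agents play a Nash equilibrium. It does not ask whether agents who revise their strategies one after another can get there. We study this question for deterministic concurrent games of infinite duration. Strategies are pure and observe all past actions, and a revising player may adopt any strategy.

Our main result is a computable function $B$ with the following property. In every such game with $n$ players, at most $m$ actions each, and win/lose goals, a profile that can be reached from another by profitable unilateral deviations can be reached by at most $B(n,m)$ of them. The bound is independent of the state space, which may be infinite, and of the goals, which may be arbitrary sets of plays. No elementary function has this property.

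From this we derive monadic second-order definitions of reachability and of non-termination. For finite games with Linear Temporal Logic (LTL) goals, the first-order theory of strategies with these predicates is therefore decidable. This covers weak acyclicity, verification over sink equilibria, and termination. In contrast, reachability of an equilibrium is undecidable if players are confined to given regular classes of strategies.

## 1. Introduction

Many AI systems consist of agents that pursue goals of their own. Model checking considers every execution of such a system, including those that no sensible agent would help to produce. *Rational verification* considers only the executions sustained by a Nash equilibrium. Gutierrez, Najib, Perelli and Wooldridge [10] solved this problem for LTL goals by a reduction to parity games, and implemented their solution in the tool EVE.

They also raised the question of why equilibrium behaviour should count as the behaviour of the system. Their algorithm constructs all strategies together, whereas deployed agents are reprogrammed separately. An owner whose goal fails may install a strategy that achieves it against the others' current strategies. This can defeat another goal and prompt a further revision. The resulting sequence of profiles is an *improvement path*, and Nash equilibria are the places where such paths stop.

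**Dynamics and Rational Verification.** Game theory has standard questions about this process. Can an equilibrium be reached from every profile, that is, is the game *weakly acyclic* [24]? Must every path stop [17]? What holds in the *sink equilibria* [9], the strongly connected sets of profiles that the process cannot leave?

In a finite matrix game these are questions about a finite graph. In an LTL game the graph is infinite, and its vertices are tuples of infinite trees. A logic of strategies [16] can describe any fixed number of steps, but the questions above concern a transitive closure.

**Our Approach.** We show that a fixed number of steps suffices, and that it does not depend on the size of the game.

1. With win/lose goals, improvement distances are bounded by a computable function of the numbers of players and actions alone (Corollary 1). Theorem 1 gives such a bound for any finite classification of plays and any regular rule of revision. The bound then also depends on the number of classes and on the rule.
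2. Reachability, and the existence of an infinite sequence of revisions obeying an $\omega$-regular rule, are defined by monadic second-order (MSO) formulae with the goals as predicates (Theorem 2).
3. For finite LTL games, the first-order theory of strategies with these relations is decidable, and finite-state strategies give the same answers (Theorem 3).
4. The bound cannot be elementary (Theorem 4). Decidability fails if strategies must come from given regular classes (Theorem 5).

The starting observation is that a finite improvement path involves only finitely many plays. Whether these plays fit together depends on how they branch apart, and not on when they do so. Finite branching patterns are well-quasi-ordered, which yields a bound. Further arguments make the bound computable and handle infinite paths.

**Context.** As in [10], games are concurrent and deterministic, and strategies are pure and see all past actions. A revising player may change its strategy anywhere, including off the current play. With win/lose goals every profitable deviation is a best response, so better-response and best-response dynamics coincide.

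**Structure of the paper.**

- Section 2 gives the background, and Section 3 outlines the procedure.
- Sections 4 and 5 prove the bound, and Section 6 treats infinite sequences.
- Section 7 applies the results to verification and synthesis.
- Section 8 proves the lower bounds, and Section 9 discusses related work.

## 2. Preliminaries

**Games.** A *concurrent game structure* (CGS) is a tuple
$$\mathcal M=(N,(Ac_i)_{i\in N},St,s_0,tr).$$
Here $N$ is a finite set of players and $Ac_i$ is a finite set of actions. Each state $s\in St$ offers player $i$ a non-empty set $Ac_i(s)\subseteq Ac_i$ of available actions. Elements of $D=\prod_i Ac_i$ are *directions*, and $tr$ maps a state and an available direction to a state. We allow $St$ to be infinite unless stated otherwise.

A *history* is a finite word over $D$ that can be executed from $s_0$, and a *play* is an infinite such word. A *strategy* $\sigma_i$ maps each history to an available action of $i$. It is *finite-state* if it is computed by a finite transducer reading directions. A play *follows* $\sigma_i$ if $a_i=\sigma_i(h)$ for each of its prefixes $ha$. The *outcome* $\pi(\sigma)$ of a profile $\sigma=(\sigma_i)_{i\in N}$ is the unique play following every $\sigma_i$.

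**Definition 1.** A *coloured game* is a CGS together with an arbitrary function $\chi$ from plays to a finite set $K$ of colours.

In a *win/lose game* each player has a set of plays as its goal, and a play is coloured by its set of winners. An *LTL game* has a finite CGS with states labelled by propositions, and an LTL goal $\gamma_i$ for each player. Its plays may be coloured by the truth values of any finite list of LTL formulae that includes the goals.

**Revisions and Nash equilibrium.** A *revision sequence* is a finite or infinite sequence
$$\sigma^0,g_1,\sigma^1,g_2,\sigma^2,\dots$$
of profiles $\sigma^x$ and sets $g_x\subseteq N$ of *movers*, such that $\sigma^x_i=\sigma^{x-1}_i$ for $i\notin g_x$. With $c_x=\chi(\pi(\sigma^x))$, its *record* is the word
$$(c_0,g_1,c_1)(c_1,g_2,c_2)\cdots$$
over $\Delta=K\times 2^N\times K$. We call every non-empty word of this shape a record, whether or not it comes from a revision sequence.

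A record of length $\ell$ has *stages* $0,\dots,\ell$. We write $x\sim_i y$ if player $i$ is not a mover between stages $x$ and $y$. The classes of $\sim_i$ are intervals, on each of which $i$ keeps one strategy.

For $R\subseteq\Delta^+$, write $\sigma\to_R\tau$ if some revision sequence from $\sigma$ to $\tau$ has its record in $R$. For $L\subseteq\Delta^\omega$, write $\mathrm{Inf}_L(\sigma)$ if some infinite revision sequence from $\sigma$ has its record in $L$.

In a win/lose game, let $\mathrm{Imp}$ be the set of letters $(c,\{i\},c')$ in which $i$ loses in $c$ and wins in $c'$. An *improvement path* is a revision sequence whose letters all lie in $\mathrm{Imp}$. We write $\sigma\to^*\tau$ if $\sigma=\tau$ or $\sigma\to_{\mathrm{Imp}^+}\tau$. A profile $\sigma$ is a *Nash equilibrium*, written $\mathrm{NE}(\sigma)$, if there is no $\tau$ with $\sigma\to_{\mathrm{Imp}}\tau$.

**Automata and orders.** We use the infinite Ramsey theorem for pairs and three classical facts.

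- **(F1)** A set of finite words, or of finite terms over a finite ranked alphabet, is regular if and only if it is MSO-definable. Both translations are effective [20].
- **(F2)** The MSO theory of the tree $D^*$ with its successor relations is decidable. If a formula with regular sets as parameters has a solution, then it has a solution in regular sets, and one can be computed [18, 20].
- **(F3)** On terms over a finite ranked alphabet, let $\trianglelefteq$ be the least relation satisfying two rules. First, $f(s_1,\dots,s_k)\trianglelefteq f(t_1,\dots,t_k)$ if $s_j\trianglelefteq t_j$ for all $j$. Second, $s\trianglelefteq f(t_1,\dots,t_k)$ if $s\trianglelefteq t_j$ for some $j$. Every infinite sequence $T_0,T_1,\dots$ of terms has indices $k<l$ with $T_k\trianglelefteq T_l$ [11, 12].

**Example.** Two robots stand at a door. In each round each either waits or goes, and the game ends when someone goes. Let $t_i\in\mathbb N\cup\{\infty\}$ be the first round in which the strategy of robot $i$ says "go", and let $j$ be the other robot.

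If $i$ wins when $t_j$ is finite and $t_j\le t_i$, every improvement increases some $t_i$. There is no improvement cycle, but there is an infinite path $(0,1),(2,1),(2,3),\dots$.

If instead $i$ wins when $t_i$ is finite and $t_i\le t_j$, every improvement decreases some $t_i$. All paths are finite, but they can be arbitrarily long. Long paths have shortcuts: one can descend slowly from $(100,99)$ to $(2,1)$, or pass through $(2,99)$ and arrive in two steps.

## 3. A Decision Procedure using Short Paths

*Revision logic* is first-order logic with one sort for the strategies of each player. Writing $\sigma,\tau$ for tuples of variables that form profiles, its atoms are
$$\sigma_i=\tau_i,\qquad \pi(\sigma)\models\varphi,\qquad \sigma\to_R\tau,\qquad \mathrm{Inf}_L(\sigma).$$
Here $\varphi$ is an LTL formula, $R$ is regular and $L$ is $\omega$-regular. Finite-state strategies may occur as constants. Our problem is the following.

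> *Given:* An LTL game $\mathcal G$ and a sentence $\Phi$ of revision logic.
>
> *Question:* Does $\Phi$ hold in $\mathcal G$?

**Algorithm 1.**

1. Decompose each $L$ in $\Phi$ into sets of the form $R_0R^\omega$ (Section 6).
2. For every regular language that now occurs, compute a bound on the length of shortest revision sequences (Theorem 1).
3. Use these bounds to translate $\Phi$ into MSO over the tree of histories (Theorem 2).
4. Substitute the definitions of the histories and colours of $\mathcal G$, and decide the resulting sentence (Theorem 3).

**Complexity.** Only the last step uses the states of the game or the meaning of its goals. The bounds in step 2 are non-elementary in general (Theorem 4). We claim decidability, and no upper bound on the running time.

## 4. From Strategies to Skeletons

Consider two words over $D$, neither a proper prefix of the other. They are *$i$-compatible* if they are equal, or if the first directions $a\ne b$ in which they differ satisfy $a_i=b_i$.

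**Definition 2.** A tuple $(\pi_0,\dots,\pi_\ell)$ of plays *realises* a record of length $\ell$ if each $\pi_x$ has colour $c_x$, and $\pi_x,\pi_y$ are $i$-compatible whenever $x\sim_i y$.

**Lemma 1 (Plays suffice).** *The outcomes of a finite revision sequence realise its record. Conversely, every tuple realising a record $w$ is the tuple of outcomes of a revision sequence with record $w$. On each class of each $\sim_i$, we may moreover prescribe any strategy of $i$ that all plays of that class follow.*

*Proof.* Two plays that follow the same strategy of $i$ are $i$-compatible. This proves the first claim.

For the converse, fix $i$ and a class of $\sim_i$. Whenever $ha$ is a prefix of a play of that class, let $i$ choose $a_i$ at $h$. Compatibility makes this well defined. Choosing arbitrary available actions elsewhere gives a strategy followed by all plays of the class.

Now take any such strategy for every player and every class. At stage $x$, the play $\pi_x$ follows all the strategies in use, so it is the outcome. ∎

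**Definition 3.** A *skeleton* is a finite non-empty prefix-free set $T\subseteq D^*$, whose elements are called *leaves*, together with a colouring $T\to K$. It *realises* a record if some tuple of its leaves satisfies the conditions of Definition 2.

We regard a skeleton as a term over a finite ranked alphabet. A leaf is the constant given by its colour. An inner node whose set of outgoing directions is $A$ carries the symbol $A$, with one argument for each $a\in A$.

**Lemma 2 (Monotonicity).** *If $T\trianglelefteq T'$, then $T'$ realises every record that $T$ realises.*

*Proof.* Induction on the definition of $\trianglelefteq$ gives an injection $f$ from the leaves of $T$ to those of $T'$ with two properties. It preserves colours, and if $u,v$ first differ in the directions $a,b$, then so do $f(u),f(v)$. Hence it preserves $i$-compatibility. ∎

## 5. Computing the Bound

Lemma 2 and (F3) will show that a bound exists. The next lemma lets us recognise one.

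**Lemma 3.** *Let $\mathcal T$ be a regular set of skeletons. The set $\mathrm{Rec}(\mathcal T)$ of finite records realised by some member of $\mathcal T$ is regular, and an automaton for it can be computed.*

*Proof.* Take a nondeterministic top-down automaton for $\mathcal T$, with rules $q\to c$ for leaves and $q\to(q_a)_{a\in A}$ for inner nodes. Delete all states from which no term is accepted, together with the rules that mention them.

Fix a record. Call a set $X$ of stages *$q$-realisable* if some skeleton accepted from $q$ has leaves $(u_x)_{x\in X}$ such that $u_x$ has colour $c_x$, and $u_x,u_y$ are $i$-compatible whenever $x\sim_i y$. The relations $\sim_i$ are always those of the whole record.

Subsets of a $q$-realisable set are $q$-realisable, and the empty set is $q$-realisable for every $q$. If $q\to(q_a)_{a\in A}$ is a rule and $X$ is $q_a$-realisable for some $a$, then $X$ is $q$-realisable: complete the other arguments by any accepted terms. Realisability is therefore the same for all states of a strongly connected component $C$ of the automaton, and we speak of *$C$-realisable* sets.

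A *split* of a set $Y$ of stages by a rule $q\to(q_a)_{a\in A}$ is a partition $(Y_a)_{a\in A}$ of $Y$, with empty parts allowed, such that
$$x\in Y_a,\quad y\in Y_b,\quad x\sim_i y\qquad\Longrightarrow\qquad a_i=b_i.$$
If each $Y_a$ is $q_a$-realisable, then $Y$ is $q$-realisable. Conversely, a realisation in a skeleton whose root is not a leaf yields such a split, by sorting the leaves by their first direction.

We claim that $X$ is $C$-realisable if and only if every non-empty $Y\subseteq X$ satisfies one of the following for some $q\in C$.

- (a) There is a rule $q\to c$, and all stages in $Y$ have colour $c$.
- (b) There is a split of $Y$ by a rule $q\to(q_a)_{a\in A}$ such that $Y_a\ne Y$ whenever $q_a\in C$, and $Y_a$ is $q_a$-realisable whenever $q_a\notin C$.

Suppose $X$ is $C$-realisable, so that $Y$ is too. Take a smallest skeleton that realises $Y$ and is accepted from a state of $C$. If its root is a leaf, (a) holds. Otherwise its root gives a split with every $Y_a$ being $q_a$-realisable. By minimality we cannot have both $q_a\in C$ and $Y_a=Y$, so (b) holds.

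Conversely, assume the condition. We show by induction on $|Y|$ that every non-empty $Y\subseteq X$ is $C$-realisable. Case (a) is immediate. In case (b), the parts with $q_a\in C$ are smaller than $Y$, so all parts are realisable, and hence so is $Y$. This proves the claim.

The condition quantifies only over sets of stages, and refers to realisability only for components strictly below $C$. The relations $\sim_i$ are first-order definable in the record, and a set of stages is coded by a set of positions and one bit for stage $0$. By induction on components, we obtain for each $q$ an MSO formula stating that $X$ is $q$-realisable. Apply the formulae of the initial states to the set of all stages, and use (F1). ∎

**Lemma 4.** *Given a regular $R\subseteq\Delta^+$, one can compute a number $B$ such that every skeleton realising a record in $R$ realises a record in $R$ of length at most $B$.*

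*Proof.* Let $\mathcal U_B$ be the set of skeletons that realise a record in $R$ of length at most $B$, and let $\mathcal U=\bigcup_B\mathcal U_B$. Realising a fixed record is an MSO property of a term, so $\mathcal U_B$ is effectively regular.

The increasing chain $(\mathcal U_B)$ is eventually constant. Otherwise there are $B_0<B_1<\cdots$ and skeletons $T_k\in\mathcal U_{B_{k+1}}\setminus\mathcal U_{B_k}$. By (F3), $T_k\trianglelefteq T_l$ for some $k<l$. Lemma 2 gives $T_l\in\mathcal U_{B_{k+1}}\subseteq\mathcal U_{B_l}$, a contradiction.

Finally, $\mathcal U_B=\mathcal U$ if and only if
$$R\cap\mathrm{Rec}\big(\overline{\mathcal U_B}\big)=\emptyset,$$
where the complement is taken among skeletons. This is decidable by Lemma 3. Test $B=1,2,\dots$ until it holds. ∎

To shorten a revision sequence we must also preserve its first and last profiles exactly. We do so by storing in the colours which of their strategies a play follows.

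**Theorem 1 (Short paths).** *Given $N$, $(Ac_i)_{i\in N}$, $K$ and a regular $R\subseteq\Delta^+$, one can compute a number $B$ with the following property. In every coloured game with these players, actions and colours, if $\sigma\to_R\tau$, then some revision sequence from $\sigma$ to $\tau$ has a record in $R$ of length at most $B$.*

*Proof.* Use the extended colours $K'=K\times2^N\times2^N$. For $S\subseteq N$, let $R_S$ consist of the records over $K'$, with stage colours $(c_x,I_x,J_x)$ for $0\le x\le\ell$, such that:

- erasing the sets $I_x$ and $J_x$ leaves a record in $R$;
- every player in $S$ is a mover at least once;
- $i\in I_x$ whenever $x\sim_i0$, and $i\in J_x$ whenever $x\sim_i\ell$.

Each $R_S$ is regular. Let $B$ be the largest of the numbers that Lemma 4 gives for these languages.

Consider a coloured game and a revision sequence witnessing $\sigma\to_R\tau$. Put $S=\{i:\sigma_i\ne\tau_i\}$, and give each play $\pi$ the extended colour
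$$\big(\chi(\pi),\ \{i:\pi\text{ follows }\sigma_i\},\ \{i:\pi\text{ follows }\tau_i\}\big).$$
The outcomes of the sequence realise a record in $R_S$. Cut them at a depth by which any two distinct ones have separated. This gives a skeleton whose leaves correspond bijectively to the distinct outcomes, with the same colours and compatibilities.

By Lemma 4, this skeleton realises a record in $R_S$ of length at most $B$. The corresponding plays realise that record too.

Apply Lemma 1, prescribing $\sigma_i$ on the first class of $\sim_i$ and $\tau_i$ on the last. The extended colours guarantee that the plays of these classes follow the prescribed strategies. If the two classes coincide, then $i$ is never a mover, so $i\notin S$ and the two prescriptions agree. We obtain the required sequence from $\sigma$ to $\tau$. ∎

**Corollary 1.** *There is a computable function $B(n,m)$ such that, in every win/lose game with $n$ players and at most $m$ actions per player, $\sigma\to^*\tau$ implies that some improvement path from $\sigma$ to $\tau$ has at most $B(n,m)$ steps. Likewise, a profile on an improvement cycle lies on one with at most $B(n,m)$ steps.*

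*Proof.* Pad the action sets with unavailable actions, and take $K=2^N$ and $R=\mathrm{Imp}^+$. ∎

If each player has at most $k$ payoff levels, taking $K=\{1,\dots,k\}^N$ gives in the same way a bound $B(n,m,k)$ for better-response paths.

## 6. Characterising Infinite Revision

The example in Section 2 shows that an infinite path need not contain a cycle, and that arbitrarily long paths need not yield an infinite one. Infinite sequences therefore require a separate argument.

We use MSO over the tree $D^*$, with a predicate for the set of histories and, for each colour, a predicate for the plays of that colour. A play is represented by its set of prefixes, and a strategy by the partition of histories according to the action chosen.

**Theorem 2 (Definability).** *Given $N$, $(Ac_i)_{i\in N}$ and $K$, a regular $R\subseteq\Delta^+$ and an $\omega$-regular $L\subseteq\Delta^\omega$, one can compute MSO formulae that define $\sigma\to_R\tau$ and $\mathrm{Inf}_L(\sigma)$ in every coloured game with these players, actions and colours.*

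*Proof.* By Theorem 1, the relation $\to_R$ is defined by a finite disjunction over the records in $R$ of length at most $B$, with existential quantifiers for the intermediate profiles.

For $L$, take a Büchi automaton. For an accepting state $p$ and a set $S\subseteq N$, let $R_0$ be the set of non-empty words leading from an initial state to $p$. Let $R$ now denote the set of non-empty words leading from $p$ to $p$ whose movers, taken together, are exactly $S$. Then $L$ is the union of the finitely many sets $R_0R^\omega$. Indeed, given an accepted word, let $S$ consist of the players that move infinitely often.

It therefore suffices to define the profiles $\sigma$ from which an infinite $\to_R$-chain starts. As $R$ is closed under concatenation, $\to_R$ is transitive. Let $B$ be its bound from Theorem 1.

*Certificates.* Fix $\sigma$. Call a profile *anchored* if it agrees with $\sigma$ on all players outside $S$. Every profile reachable from $\sigma$ by $\to_R$ is anchored.

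Fix also a record $u\in R$ of length $\ell\le B$. For a tuple $\beta$ of $\ell+1$ plays, write $\rho\,[\beta\rangle\,\rho'$ if $\rho$ and $\rho'$ are anchored and some revision sequence from $\rho$ to $\rho'$ has record $u$ and outcomes $\beta$. Then
$$\rho\,[\beta\rangle\,\rho'\quad\text{and}\quad\tau\,[\beta\rangle\,\tau'\qquad\Longrightarrow\qquad\rho\,[\beta\rangle\,\tau'.\tag{1}$$
This follows from Lemma 1. For $i\in S$, the first and last classes of $\sim_i$ are distinct, so we may prescribe $\rho_i$ and $\tau'_i$ on them. For $i\notin S$ we prescribe $\sigma_i$.

Write $\beta\rightsquigarrow\beta'$ if there are profiles with $\rho\,[\beta\rangle\,\rho'\to_R\tau\,[\beta'\rangle\,\tau'$. A set $Z$ of tuples is a *certificate* if:

- (i) $\sigma\to_R\rho\,[\beta\rangle\,\rho'$ for some $\beta\in Z$ and some $\rho,\rho'$;
- (ii) for every $\beta\in Z$ there is $\beta'\in Z$ with $\beta\rightsquigarrow\beta'$.

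A certificate yields a sequence $\beta_0\rightsquigarrow\beta_1\rightsquigarrow\cdots$ with $\beta_0$ as in (i). By (1), the witnesses of consecutive links join into an infinite $\to_R$-chain from $\sigma$.

*Definable certificates.* MSO cannot quantify over arbitrary sets of plays, so we consider sets of a special form. Take sets of nodes $P_0,\dots,P_\ell,M\subseteq D^*$ and a binary relation $\approx$ on $\{0,\dots,\ell\}$. They determine the set $Z$ of all tuples of plays $(\pi_0,\dots,\pi_\ell)$ such that:

- every prefix of $\pi_r$ belongs to $P_r$;
- if $r\approx r'$, then $\pi_r$ and $\pi_{r'}$ each have a longest prefix in $M$, and these prefixes are equal.

The statement that, for some $u$, some set of this form is a certificate is an MSO formula in $\sigma$. It implies that an infinite chain exists. It remains to prove the converse.

*Making a chain homogeneous.* Let $\sigma=\sigma^0\to_R\sigma^1\to_R\cdots$. By Theorem 1, each link $\sigma^{2k+1}\to_R\sigma^{2k+2}$ has a witness of length at most $B$. Let $\beta^k=(\pi^k_r)_r$ be its tuple of outcomes. We pass repeatedly to infinite subsequences of these witnesses, renumbering each time, to obtain the following properties.

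1. All witnesses have the same record $u$, of length $\ell$.
2. For each $r$, the plays $\pi^k_r$ converge to a limit $\xi_r$ in the compact space $D^\omega$. Either all of them equal $\xi_r$ or none does. In the latter case we call $r$ *moving*.
3. There is a depth $d$ such that distinct limits have distinct prefixes of length $d$, and each $\pi^k_r$ shares its prefix of length $d$ with $\xi_r$.

For $k<l$, transitivity and Theorem 1 connect the end of witness $k$ to the start of witness $l$ by a sequence with a record $v^{kl}\in R$ of length at most $B$. The concatenation of the three sequences has record $uv^{kl}u$. Its tuple of outcomes $\alpha^{kl}$ begins with $\beta^k$ and ends with $\beta^l$, and all its plays follow $\sigma_i$ for $i\notin S$. By Ramsey's theorem we may also assume:

4. The record $v^{kl}=v$ does not depend on $k,l$. Nor does the prefix $h_x$ of length $d$ of the play at stage $x$ of $\alpha^{kl}$.

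Using convergence, we thin out once more to obtain:

5. There are depths $d=d_0<d_1<\cdots$ such that, for every moving $r$, the plays $\pi^k_r$ and $\xi_r$ share their prefix of length $d_k$ but not that of length $d_{k+1}$.

*The certificate.* Let $P_r$ be the set of prefixes of the plays $\pi^k_r$ for $k\ge0$. Let $M$ be the set of prefixes of the limits that have length $d_k$ for some $k$. Put $r\approx r'$ if both indices are moving and $\xi_r=\xi_{r'}$. In particular, $r\approx r$ for moving $r$.

A play with all its prefixes in $P_r$ is either $\xi_r$ or some $\pi^k_r$. For moving $r$, the limit $\xi_r$ has no longest prefix in $M$. By properties 3 and 5, the longest prefix of $\pi^k_r$ in $M$ is the prefix of $\xi_r$ of length $d_k$. Hence $Z$ consists exactly of the tuples
$$\beta^\kappa=\big(\pi_r^{\kappa(h_r)}\big)_{0\le r\le\ell},\qquad\kappa:D^d\to\mathbb N.$$
Condition (i) holds for $\beta^0$. For (ii), we show that $\beta^\kappa\rightsquigarrow\beta^{\kappa+1}$.

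Form a tuple $\alpha$ by taking at stage $x$ the play at stage $x$ of $\alpha^{k,k+1}$, where $k=\kappa(h_x)$. It begins with $\beta^\kappa$, ends with $\beta^{\kappa+1}$, and has the colours required by $uvu$.

Suppose $x\sim_i y$. If $h_x=h_y$, the two plays come from the same tuple $\alpha^{k,k+1}$, so they are $i$-compatible. If $h_x\ne h_y$, their first difference is that of $h_x$ and $h_y$. They are then $i$-compatible because the corresponding plays of $\alpha^{01}$ are.

Thus $\alpha$ realises $uvu$. Apply Lemma 1, prescribing $\sigma_i$ for each $i\notin S$. The resulting sequence witnesses $\beta^\kappa\rightsquigarrow\beta^{\kappa+1}$. ∎

## 7. Synthesis and Verification

**Theorem 3.** *It is decidable whether a sentence of revision logic holds in an LTL game. The answer is unchanged if all strategies, including those inside revision sequences, are required to be finite-state. If the sentence holds and begins with existential quantifiers, finite-state witnesses for them can be computed.*

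*Proof.* In an LTL game the set of histories is regular, and the plays satisfying an LTL formula are MSO-definable. Theorem 2 therefore translates every formula of revision logic into MSO over $D^*$. Finite-state strategies are exactly those represented by regular sets. Decidability and the computation of witnesses follow from (F2).

For the second claim we first treat atoms with finite-state arguments. If $\sigma\to_R\tau$, apply (F2) to the formula listing the profiles of a witnessing sequence. This gives a sequence of finite-state profiles.

If $\mathrm{Inf}_L(\sigma)$, then (F2) lets us choose the profile reached after $R_0$, and the parameters of a certificate, to be regular. It then gives regular witnesses for (i) and, inductively, for each successive application of (ii). By (1) these form an infinite $\to_R$-chain of finite-state profiles. The previous case fills in each link, and the initial $R_0$-segment, with finite-state profiles.

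So atoms have the same meaning under both readings. The claim follows by induction on formulae, using (F2) at each existential quantifier. ∎

**Corollary 2.** *The following problems are decidable for LTL games, where $\varphi$ is an LTL formula.*

1. *Weak acyclicity:* $\forall\sigma\,\exists\tau\,(\sigma\to^*\tau\wedge\mathrm{NE}(\tau))$.
2. *Sink verification: whether $\varphi$ holds on the outcome of some, or every, profile $\sigma$ satisfying* $\forall\tau\,(\sigma\to^*\tau\Rightarrow\tau\to^*\sigma)$.
3. *Reachable E-Nash and A-Nash: whether $\varphi$ holds in some, or every, Nash equilibrium reachable from a given finite-state profile.*
4. *Termination:* $\forall\sigma\,\neg\mathrm{Inf}_{\mathrm{Imp}^\omega}(\sigma)$. *More generally, whether the record of every infinite improvement path belongs to a given $\omega$-regular language.*

For synthesis, suppose that an equilibrium satisfying $\varphi$ is reachable from a deployed finite-state profile. We can then compute at most $B(n,m)$ successive finite-state replacements that lead to such an equilibrium. Each replacement is strictly profitable for the player who makes it.

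Other choices of $R$ give other dynamics. Movers may be coalitions all of whose members gain. They may also be required to prefer the *final* outcome of the sequence to the current one, as in indirect dominance [6]. In all cases the answers depend only on the labelled tree of histories, so they are invariant under the bisimilarity of [10].

## 8. Lower Bounds

Both lower bounds make an improvement path execute a program. A *machine* has the following parts.

- A set of players, called *workers*.
- Game structures $G_1,\dots,G_k$ played by the workers, called *gadgets*.
- Finitely many *tests*, each consisting of a gadget and a set of its plays. Every gadget has a test *skip* that accepts all plays.
- A *program*: a finite directed graph without self-loops, whose edges are labelled by workers or tests. It has a start vertex with exactly one outgoing edge, and a distinct final vertex. Every non-final vertex has an outgoing edge.

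A *configuration* gives each worker a strategy in each gadget. An edge labelled by a worker lets that worker replace its strategies arbitrarily. An edge labelled by a test changes nothing, and can be taken only if the test *passes*, that is, accepts the current outcome of its gadget. A run is *complete* if it leads from the start vertex to the final vertex.

**Lemma 5.** *From a machine one can construct a win/lose game, and from a configuration a profile $\sigma$ of that game, such that:*

- *a Nash equilibrium is reachable from $\sigma$ if and only if there is a complete run from the configuration;*
- *if an equilibrium is reachable in $\ell$ steps, then some complete run has at most $\ell$ edges.*

*The game has one player per worker, one per test, and three more. Outside the gadgets, the number of actions per player is linear in $k$ and the size of the program.*

*Proof.* Replace each program edge labelled $i$ by two consecutive edges labelled $(i,1)$ and $(i,0)$. The three extra players are a dispatcher, a vertex player and an edge player.

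In the first round the dispatcher announces $\delta\in\{0,\dots,k\}$, and each test player raises or lowers a flag. If a flag is raised, the game ends, that is, it enters a sink with no further choices. If no flag is raised and $\delta\ge1$, the workers play $G_\delta$. Otherwise there is a *control round*, after which the game ends. In that round the vertex player names a vertex $z$, the edge player names an edge $e$, and each worker or test player $i$ names a bit $b_i$.

The losers are as follows, and everyone else wins. The label of $e$ is written $(i,b)$.

| Outcome | Losers |
|---|---|
| Control round, $z$ the source of $e$, $b_i=b$ | the vertex player |
| Control round, $z$ the source of $e$, $b_i\ne b$ | $i$ if it is a worker, otherwise the dispatcher |
| Control round, $z$ the target of $e$ | the edge player, unless $z$ is final |
| A play of $G_\delta$ | the tests of $G_\delta$ that accept it |
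| Only the flag of test $t$ is raised, $\delta\ge1$ | the dispatcher |
| Only the flag of test $t$ is raised, $\delta=0$ | $t$ |
| Any other outcome | the vertex and edge players |

Say that a profile is *at $e$* if its outcome is a control round naming $e$ and its source. Let $\sigma$ be at the first edge, with all bits $0$ and the given configuration. From a profile at $e$, labelled $(i,b)$, the possible continuations are exactly these.

- **$b_i=b$.** The vertex player must name the target of $e$. If this vertex is final, everyone wins. Otherwise the edge player must name an edge leaving it, and may choose any such edge.
- **$b_i\ne b$ and $i$ is a worker.** Player $i$ must set $b_i=b$, and may at the same time replace its gadget strategies.
- **$b_i\ne b$ and $i$ is a test.** The dispatcher must select a gadget. Some passing test $t$ of that gadget then raises its flag, the dispatcher returns to $0$, and $t$ lowers its flag. The profile is again at $e$, and only $b_t$ can have changed. Any passing test can set its bit in this way.

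Thanks to the skip tests, some player can always improve until the final vertex is named. So the reachable equilibria are exactly the reachable profiles naming that vertex.

Crossing the two edges $(i,1),(i,0)$ requires $b_i$ to change. For a test, this is possible exactly when it passes, and the configuration is unchanged meanwhile. For a worker, it is always possible, and amounts to an arbitrary replacement of that worker's strategies. Both assertions follow. ∎

We write programs as regular expressions, with ";" for concatenation, using skip for empty edges. Let $m_0=2$ and $m_{l+1}=2^{m_l}$.

**Theorem 4.** *For every $h\ge1$ there is an LTL game with $O(h)$ players and $2^{O(h)}$ actions per player, and a profile from which a Nash equilibrium is reachable, but not in fewer than $m_h$ improvement steps. Hence no elementary function satisfies Corollary 1.*

*Proof.* We use nested counters in the style of Stockmeyer [19]. The workers are $X_l$ and $Y_l$ for $0\le l\le h$.

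In the first gadget $X_h,X_{h-1},\dots,X_0$ move in this order. Worker $X_l$ writes a number $x_l<m_l$ in binary, one bit per round. Replacing its strategy can give $x_l$ any value, and leaves $x_{l+1},\dots,x_h$ unchanged. The second gadget is the same, with workers $Y_l$ and numbers $y_l$.

Since $x_{l+1}$ has $m_l$ bits, $x_l$ selects one of them, counting from the least significant. Besides skip, the first gadget has the tests $x_l=0$ and $x_l=m_l-1$ and, for $l<h$ and $s\in\{0,1\}$, the test "bit $x_l$ of $x_{l+1}$ is $s$". The second gadget has the corresponding tests. Let $[s,t]_l$ test that the selected bit of $x_{l+1}$ is $s$ and that the selected bit of $y_{l+1}$ is $t$.

We construct programs $\mathrm{Eq}_l$ and $\mathrm{Succ}_l$ that replace only strategies of workers of level below $l$. From any configuration, they have a complete run exactly when $y_l=x_l$ and when $y_l=x_l+1$, respectively. At level $0$ these are direct combinations of tests. Given the programs of level $l$, put
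$$
\begin{aligned}
\mathrm{Init}_l&=X_l;\ Y_l;\ (x_l=0);\ (y_l=0),\\
\mathrm{Inc}_l&=Y_l;\ \mathrm{Succ}_l;\ X_l;\ \mathrm{Eq}_l,\\
\mathrm{End}_l&=(x_l=m_l-1).
\end{aligned}
$$
Starting from $x_l=y_l=p$, the program $\mathrm{Inc}_l$ can complete exactly when $p<m_l-1$, and it then ends with $x_l=y_l=p+1$. For $l<h$, let $\mathrm{Same}_l=[0,0]_l+[1,1]_l$ and define
$$
\begin{aligned}
\mathrm{Eq}_{l+1}&=\mathrm{Init}_l;\ \mathrm{Same}_l;\ (\mathrm{Inc}_l;\mathrm{Same}_l)^*;\ \mathrm{End}_l,\\
\mathrm{Succ}_{l+1}&=\mathrm{Init}_l;\ ([1,0]_l;\mathrm{Inc}_l)^*;\ [0,1]_l;\ (\mathrm{Inc}_l;\mathrm{Same}_l)^*;\ \mathrm{End}_l.
\end{aligned}
$$
A complete run of either program visits every bit position in order, while $x_{l+1}$ and $y_{l+1}$ stay fixed. The first checks equality and the second checks binary increment, as required.

The program $\mathrm{Init}_h;\mathrm{Inc}_h^*;\mathrm{End}_h$ has a complete run, and every complete run has at least $m_h$ edges. Its size is $2^{O(h)}$, and it uses $O(h)$ workers and tests. Apply Lemma 5. The resulting game has a finite horizon, so its goals are LTL properties of labelled terminal states. ∎

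These games have very large state spaces. Theorem 4 concerns the uniform bound, and is not a complexity lower bound.

Finally, suppose that each player must choose from a given *regular class*, meaning an MSO-definable set of strategies. Equilibria are then understood relative to these classes. A single improvement step remains MSO-definable, but this is not enough for decidability.

**Theorem 5.** *Given an LTL game, a regular class of strategies for each player, and a finite-state profile in these classes, it is undecidable whether an equilibrium is reachable by improvements within the classes.*

*Proof.* We simulate a two-counter machine, whose halting problem is undecidable [15]. Each counter has its own gadget and three workers $P,X,Y$. Worker $P$ waits for some number $p$ of rounds, possibly forever, and then stops. In the next round $X$ and $Y$ simultaneously announce symbols from $\{0,1,2\}$, and the gadget ends.

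In this gadget, a strategy of $X$ is a sequence of symbols indexed by $p$. We restrict it to the form $0^x\,1\,2\,0^\omega$, and that of $Y$ to $0^y\,1\,2\,0^\omega$. These restrictions are MSO-definable. The counter has value $x$, and initially $x=y=0$.

Let $[s,t]$ be the program that replaces the strategy of $P$ and then tests that the announcements are $(s,t)$. The programs $[1,1]$, $[2,1]$ and $[1,2]$ can complete exactly when $y=x$, $y=x+1$ and $y=x-1$, respectively. Thus:

- $Y;[2,1];X;[1,1]$ increments the counter;
- $Y;[1,2];X;[1,1]$ decrements it, and cannot complete at zero;
- $P$, followed by the test "$p=0$ and $X$ announces $1$", checks for zero.

The gadgets are finite and the tests are LTL properties. The proof of Lemma 5 applies unchanged when gadget strategies are restricted. An equilibrium is therefore reachable if and only if the counter machine halts. ∎

## 9. Concluding Remarks and Related Work

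When pure strategies observe all actions and may be revised freely, improvement distances in win/lose games are bounded in terms of players and actions alone. For LTL games, this extends rational verification from equilibria to the process that is supposed to produce them.

**Equilibrium analysis in multi-agent systems.** Rational synthesis [8], rational verification [10] and Strategy Logic [16] concern properties stated with a fixed number of strategy quantifiers. The Non-Emptiness, E-Nash and A-Nash problems of [10] are sentences of revision logic that use only single steps. Our procedure does not improve their complexity. It adds quantification over revision sequences of unbounded and infinite length.

**Improvement dynamics.** The closest work concerns turn-based games. Kukushkin [13] showed that, on finite trees, improvement terminates if players change their choices only along the new play. Le Roux and Pauly [14] bounded these *lazy* paths in terms of the number of leaves and payoff levels, and proved transfinite convergence for $\Delta^0_2$ goals. Brihaye et al. studied related dynamics on finite trees [4]. They also showed that termination of dynamics that change single decisions passes from a graph game to its minors [5].

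For finite weakly acyclic games, the general bound recorded by Apt and Simon [2] is the number of profiles. Yongacoglu et al. [23] obtain paths to mixed equilibria whose length is at most the number of players, but their unsatisfied players need not improve when they move. The complexity of sink equilibria in succinct finite games is studied in [7].

We know of no published bound on improvement distances in concurrent games that is independent of the size of the game. Nor do we know of a published decision procedure for weak acyclicity or sink equilibria of LTL games.

**Automata and logic.** Several of our arguments adapt known ideas. Computing an upward-closed set by repeatedly querying its complement goes back to Valk and Jantzen [22]. The splitting criterion in Lemma 3 resembles the tree reconstruction method of Aho et al. [1]. Extracting comb-shaped witnesses from an infinite chain is familiar from recurrent reachability and Ramsey quantifiers over automatic relations on finite words and trees [21, 3]. Here the objects are infinite strategies, and Theorem 1 is what reduces them to boundedly many plays.

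**Future work.** The growth rate of $B(n,m)$ and the exact complexity of the problems in Corollary 2 are left open. Our revision rules see only colours and movers, so they cannot test at every step that some deviation is impossible. The results therefore do not cover best-response dynamics with three or more payoff levels, or fairness conditions that refer to whether a player could improve. They also do not cover lazy revision or imperfect information.
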